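# EXACT RECOVERY FOR THE NORMALIZING FLOW FILTER: A SHORT PROOF BY THE FORWARD RECURSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filter trained without state labels needs a guarantee that its loss singles out the Bayesian posterior. Anonymous (2026) proves such a guarantee for the Normalizing Flow Filter (NFF). Under correct specification and realizability, the global minimizers of the expected loss (i) reproduce the law of the observations, (ii) give the exact filtering and backward conditionals, and (iii) are unchanged by the added forecast score. We give a shorter proof of the whole statement. We multiply the learned two-slice posterior by the density of the data and substitute the product into the unnormalized forward recursion. The expected gap of the recursive objective is the sum of the KL divergences between the two sides. Since the recursion has only one solution, zero gap is equivalent to exactness, whether the model parameters are fixed or learned.

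## 1 INTRODUCTION

Variational filtering fits an approximate posterior to a state-space model (SSM) using observations alone. A recursive evidence lower bound (ELBO) does this one step at a time, with the learned filter of the previous step serving as the prior. Because that prior may be wrong, the objective need not be a lower bound on the model's log likelihood. The usual argument for the correctness of variational inference therefore does not apply directly.

The main theorem of Anonymous (2026, Sec. 3.3 and Appendices A–B), hereafter *the NFF paper*, shows that the optima are nevertheless correct once the loss is averaged over the data. Its proof follows the normalized Bayes update. It constructs a predictor and a posterior from the preceding learned filter, and splits each local gap into two divergences. It then recovers the observation law, the filter and the backward conditional in turn by induction.

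We avoid the normalization. The three objects to be recovered are the three factors of one joint density, and that density obeys an explicit linear recursion. The recursive ELBO measures the residual of this recursion.

**Contributions.**

- **One argument for the full theorem.** A single chain of equivalences proves both directions of the characterization, for fixed and learned parameters (Sec. 3). No result of the NFF paper is used.
- **A quantitative by-product.** Linearity also bounds the filtering error of any fitted model by its expected gap, without a forgetting assumption (Appendix B). The main proof does not need this bound.

## 2 PROBLEM SETTING

**Model.** The candidate SSM has density

$$p_\theta(X_{1:T},Y_{1:T})=\prod_{t=1}^T k_t,\qquad k_t=p_\theta^{\rm dyn}(X_t\mid X_{t-1})\,p_\theta^{\rm obs}(Y_t\mid X_t). \tag{1}$$

In $k_1$ the transition density is replaced by the prior $p_0(X_1)$, which may depend on $\theta$. The data have law $p^\star$, and $\mathbb E$ denotes expectation under it. The recognition factors are normalized conditional densities

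$$q_t^F=q_\phi^F(X_t\mid W_t),\qquad q_t^B=q_\phi^B(X_{t-1}\mid X_t,W_{t-1}),$$

where $W_t$ is the masked window of the last $\tau$ observations. We use only that $W_t$ is a function of $Y_{1:t}$. There is no state $X_0$, so integration over it is omitted, and $q_0^F=q_1^B=p^\star(Y_{1:0})=1$.

**Training objective.** The recursive ELBO and its expected gap are

$$\mathcal L_{\rm NFF}=\sum_{t=1}^T\mathcal L_t,\qquad \mathcal L_t=\iint q_t^Fq_t^B\log\frac{q_{t-1}^F\,k_t}{q_t^F\,q_t^B}\,dX_{t-1}\,dX_t, \tag{2}$$

$$\Delta_{\rm NFF}=\mathbb E\big[\log p^\star(Y_{1:T})-\mathcal L_{\rm NFF}\big]. \tag{3}$$

For $h\ge1$ and $t+h\le T$, draw $X_t$ from $q_t^F$ and run the candidate SSM for $h$ steps. Let $F_{t,h,j}$ be the distribution function of coordinate $j$ of the final simulated observation. With weights $w_{t,h,j}\ge0$, the expected continuous ranked probability score (CRPS) is

$$\mathcal R=\sum_{t,h,j}w_{t,h,j}\,\mathbb E\int_{\mathbb R}\big(F_{t,h,j}(z)-\mathbf 1\{Y_{t+h,j}\le z\}\big)^2dz. \tag{4}$$

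The finite-ensemble score used in training has the same expectation (Appendix A). The expected loss is

$$\mathcal J_\lambda=-\mathbb E\,\mathcal L_{\rm NFF}+\lambda\mathcal R,\qquad \lambda\ge0.$$

Let $\mathcal R^\star$ be (4) evaluated at the true forecasts $F^\star_{t,h,j}(z)=\Pr^\star(Y_{t+h,j}\le z\mid Y_{1:t})$, and let $H=-\mathbb E\log p^\star(Y_{1:T})$. We take these two constants to be finite, as the NFF paper does when it subtracts the optimal loss. Other losses may equal $+\infty$, with $0\cdot\infty=0$.

**Exact pairs.** Call $(\theta,\phi)$ *exact* if

$$\begin{aligned}p_\theta(Y_{1:T})&=p^\star(Y_{1:T}),\\ q_t^F&=p_\theta(X_t\mid Y_{1:t})&&(1\le t\le T),\\ q_t^B&=p_\theta(X_{t-1}\mid X_t,Y_{1:t-1})&&(2\le t\le T).\end{aligned} \tag{5}$$

Densities are compared almost everywhere, and conditionals at $p_\theta$-almost every value of the conditioning variables.

The NFF paper makes three assumptions:

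1. *Correct specification:* $p^\star=p_{\theta^\star}$ for some $\theta^\star$, including the prior.
2. *Exact memory:* $p^\star(X_t\mid Y_{1:t})=p^\star(X_t\mid W_t)$ for every $t$.
3. *Realizability:* one $\phi^\star$ represents all the filtering and backward conditionals of $p^\star$.

We need only their immediate consequence that $(\theta^\star,\phi^\star)$ is exact.

> **Problem setting.**
> **Provided:** the loss $\mathcal J_\lambda$ and one exact pair $(\theta^\star,\phi^\star)$.
> **Goal:** determine all global minimizers of $\mathcal J_\lambda$.

## 3 METHOD

The following statement collects equations 15, 16, 47 and 67 of the NFF paper.

**Theorem 1 (Exact recovery; Anonymous, 2026).**

*(a) Every pair $(\theta,\phi)$ has $\Delta_{\rm NFF}\ge0$, with equality if and only if it is exact.*

*(b) Under assumptions 1–3, for every $\lambda\ge0$, the global minimizers of $\mathcal J_\lambda$ are precisely the exact pairs. This holds both when $\theta$ is learned and when it is fixed at $\theta^\star$.*

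*In particular, with $\theta=\theta^\star$ every minimizer gives the true filtering and backward conditionals. With learned $\theta$, every minimizer gives those of an observationally equivalent model, and each component of $\theta$ determined by the observation law takes its true value.*

### 3.1 JOINT REPRESENTATION OF THE FILTERING POSTERIOR

Consider two probability densities in the variables $(X_{t-1},X_t,Y_{1:t})$:

$$Q_t=p^\star(Y_{1:t})\,q_t^F\,q_t^B,\qquad M_t=p_\theta(X_{t-1},X_t,Y_{1:t}).$$

Given $X_t$, the observation $Y_t$ is independent of $(X_{t-1},Y_{1:t-1})$ under $p_\theta$. Hence

$$M_t=p_\theta(Y_{1:t})\,p_\theta(X_t\mid Y_{1:t})\,p_\theta(X_{t-1}\mid X_t,Y_{1:t-1}).$$

Two joint densities agree exactly when their marginals and successive conditionals agree. So (5) says that $Q_t=M_t$ for all $t$.

By (1), the $M_t$ satisfy the forward recursion

$$M_1=k_1,\qquad M_t=k_t\int M_{t-1}\,dX_{t-2}\quad(t\ge2). \tag{6}$$

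Each term determines the next, so (6) has no other solution.

### 3.2 EXPECTED GAP AS THE RESIDUAL OF THE RECURSION

Substitute $Q$ for $M$ on the right of (6) and call the result $P_t$. Since $q_{t-1}^B$ integrates to one over $X_{t-2}$,

$$P_t=p^\star(Y_{1:t-1})\,q_{t-1}^F\,k_t\qquad(1\le t\le T).$$

This is a probability density, as one sees by integrating out $Y_t$, $X_t$, $X_{t-1}$ and $Y_{1:t-1}$ in that order. Comparing $\log(Q_t/P_t)$ with (2) and telescoping gives

$$\sum_{t=1}^T{\rm KL}(Q_t\,\|\,P_t)=\sum_{t=1}^T\mathbb E\left[\log\frac{p^\star(Y_{1:t})}{p^\star(Y_{1:t-1})}-\mathcal L_t\right]=\Delta_{\rm NFF}. \tag{7}$$

The iterated integrals and the sum are well defined because the negative part of $\log(Q_t/P_t)$ is at most $P_t/Q_t$, which is $Q_t$-integrable.

By Gibbs' inequality, the KL divergence between probability densities is nonnegative and vanishes exactly when they are equal. Thus $\Delta_{\rm NFF}\ge0$, and

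$$\Delta_{\rm NFF}=0\iff (Q_t)\text{ solves (6)}\iff Q_t=M_t\text{ for all }t\iff(\theta,\phi)\text{ is exact}.$$

This proves (a).

### 3.3 FUTURE-OBSERVATION CRPS

For each $z$, the forecast $F_{t,h,j}(z)$ is a function of $Y_{1:t}$. Among such functions, the conditional expectation $F^\star_{t,h,j}(z)$ minimizes the mean squared error in (4). Hence $\mathcal R\ge\mathcal R^\star$.

An exact pair starts its rollout from $p_\theta(X_t\mid Y_{1:t})$, so its forecast is $p_\theta(Y_{t+h}\mid Y_{1:t})$. This equals $p^\star(Y_{t+h}\mid Y_{1:t})$ by the first line of (5). Exact pairs therefore have $\mathcal R=\mathcal R^\star$. By (a),

$$\mathcal J_\lambda=H+\Delta_{\rm NFF}+\lambda\mathcal R\ \ge\ H+\lambda\mathcal R^\star,$$

with equality if and only if the pair is exact. The exact pair $(\theta^\star,\phi^\star)$ is available whether $\theta$ is learned or fixed at $\theta^\star$, so the bound is attained in both cases. This proves (b), and the last two assertions of the theorem are read off from (5). □

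## 4 RELATED WORK

**Recursive objectives and filter recovery.** The two-slice objective comes from TD-VAE (Gregor et al., 2019) and is called AELBO-2 by Campbell et al. (2021). Theorem 1 belongs to the NFF paper, which contains the only earlier proof we know. We keep its plan of exhibiting a nonnegative gap that the true model closes. Section 3.3 is its argument from the propriety of CRPS (Gneiting & Raftery, 2007), phrased as least squares. Bach et al. (2026) prove filter recovery for a different loss, which scores against simulated latent states.

**Divergences between joint laws.** For a static latent-variable model, the data-averaged negative ELBO is, up to a constant, one KL divergence between joint laws of data and latents (see Kingma & Welling, 2019). This is the case $T=1$ of (7). Khemakhem et al. (2020) give a corresponding consistency theorem. Nested variational inference (Zimmermann et al., 2021) minimizes a sum of divergences between forward and reverse two-slice densities, which is the shape of (7). Summing out a normalized backward kernel is how Bengio et al. (2023) pass from detailed balance to flow matching, and Whitammer et al. (2023) connect these two frameworks. Our step is to see that the expected NFF gap takes this form once the observation history is included in the state and weighted by $p^\star$.

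**Unnormalized filtering and error propagation.** Recursion (6) is the two-slice form of the classical forward algorithm (Rabiner, 1989). Accumulating one-step errors, as in Appendix B, is also standard (Del Moral, 2004). Wang & Gorodetsky (2025) bound variational filtering error by square roots of local divergences along a fixed observation sequence, with data-dependent constants. González et al. (2026) study expected total-variation error under misspecified dynamics.

## 5 COMPARISON OF THE PROOFS

Table 1 compares the two proofs of the recursive-ELBO part of the theorem, which is where the simplification lies.

**Table 1:** Steps in the two proofs. Equation numbers in the middle column refer to the NFF paper.

| Step | NFF paper | This note |
|---|---|---|
| Normalized update | Induced predictor, induced posterior and pointwise ELBO identity (22–24) | Not needed |
| Gap identity | $2T$ divergences of two kinds (25, 27, 28) | $T$ divergences of one kind |
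| Fixed $\theta$ | Induction through Bayes' rule (33–40) | No separate argument |
| Learned $\theta$ | Induction on the observation law and the filter together, then the chain rule (41–46) | Recursion (6) has one solution |
| Converse | Separate check | Same equivalence |

The chain rule for KL, applied to the $Y_{1:t}$ marginal, splits each term of (7) into the two terms of the NFF paper. The two gap identities are therefore equivalent. The unsplit form shows that the second argument of each divergence is a linear image of the first argument of the preceding one. The only induction left is the remark that a recursion determines its solution.

**Takeaways.** The observation law, the filter and the backward conditional need not be tracked separately. They are identified together by the single equation $Q_t=M_t$.

## 6 LIMITATIONS

Like the original, Theorem 1 concerns global optima of a population loss, and part (b) needs an exact pair to exist. It says nothing about finite samples or the behavior of an optimizer. The approximate-forgetting estimates in Appendix C of the NFF paper are separate results and are not reproved here. The bound in our Appendix B is an average over observation sequences and is not uniform in time.

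## 7 CONCLUSION

Averaged over the data, the recursive ELBO penalizes violations of the forward algorithm. Exact filtering and parameter identification both follow because that algorithm has one output. A proper forecast score is already minimized there, so adding it leaves the minimizers unchanged.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A EXPECTATION OF THE FINITE-ENSEMBLE SCORE

We verify the known unbiasedness of the fair score (Ferro, 2014). It implies that Theorem 1 also applies to the training loss averaged over forecast samples.

Condition on the observation sequence. Let $y$ be the target, and let $Z_1,\dots,Z_K$, with $K\ge2$, be independent draws from the forecast $F$. Put $I=\mathbf 1\{y\le z\}$ and $I_i=\mathbf 1\{Z_i\le z\}$. The identities $|a-b|=\int(\mathbf 1\{a\le z\}-\mathbf 1\{b\le z\})^2dz$ and $2uv=u^2+v^2-(u-v)^2$ give

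$$\frac1K\sum_i|Z_i-y|-\frac1{K(K-1)}\sum_{i<\ell}|Z_i-Z_\ell|=\frac1{K(K-1)}\sum_{i\ne\ell}\int(I_i-I)(I_\ell-I)\,dz.$$

The left side is the fair score. Each integrand on the right is nonnegative and has mean $(F(z)-I)^2$. By Tonelli's theorem, the score has mean $\int(F(z)-I)^2dz$, which is the integral in (4).

## B FILTERING ERROR AT NONZERO GAP

The NFF paper bounds the attainable gap under approximate forgetting and leaves its conversion into posterior error for further analysis. The linearity of (6) provides such a conversion. Write $\|f\|_{\rm TV}=\frac12\int|f|$.

**Proposition 1 (The gap controls the filtering error).** *For every pair $(\theta,\phi)$ and every $t\le T$,*

$$\|Q_t-M_t\|_{\rm TV}\le\sqrt{t\,\Delta_{\rm NFF}/2}.$$

*If $p_\theta=p^\star$, then for any window length and any recognition family,*

$$\mathbb E\,\big\|q_\phi^F(X_t\mid W_t)-p^\star(X_t\mid Y_{1:t})\big\|_{\rm TV}\le\sqrt{t\,\Delta_{\rm NFF}/2}.$$

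*Proof.* We have $P_1=M_1$, and $P_s-M_s=k_s\int(Q_{s-1}-M_{s-1})\,dX_{s-2}$ for $s\ge2$. Since $k_s$ integrates to one over $(X_s,Y_s)$,

$$\|P_s-M_s\|_{\rm TV}\le\|Q_{s-1}-M_{s-1}\|_{\rm TV}.$$

Apply the triangle inequality, then Pinsker's inequality $\|Q-P\|_{\rm TV}\le\sqrt{{\rm KL}(Q\|P)/2}$ (Tsybakov, 2009, Lemma 2.5), and finally Cauchy–Schwarz with (7):

$$\|Q_t-M_t\|_{\rm TV}\le\sum_{s=1}^t\|Q_s-P_s\|_{\rm TV}\le\sum_{s=1}^t\sqrt{{\rm KL}(Q_s\|P_s)/2}\le\sqrt{t\,\Delta_{\rm NFF}/2}.$$

Integrating out $X_{t-1}$ cannot increase the norm. When $p_\theta=p^\star$, it turns $Q_t-M_t$ into $p^\star(Y_{1:t})\,[\,q_t^F-p^\star(X_t\mid Y_{1:t})\,]$, which gives the second claim. □
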